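\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newcommand{\End}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\vect}{vec}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Closed-loop experiments from recorded data: an asymptotic fundamental lemma for unmeasured disturbances of finite Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The stochastic fundamental lemma of Pan, Ou and Faulwasser is exact if past disturbances are measured and their distribution is known. We show that both requirements can be dropped in the limit of long records, provided the disturbances have finite variance and finite Fisher information. For an unknown LTI system with i.i.d.\ disturbances, we turn one input-state trajectory of length $T$, recorded in a stable and exciting experiment with bounded fourth moments, into a causal simulator. Its interaction with an arbitrary controller has the same law as that of the plant, up to a vanishing total variation error. This holds as long as the simulated Gramian stays a fixed fraction below the recorded one and no sample exceeds $T^{1/3}$. Laws are averaged over the record, of which the controller may use only a short initial part. When the disturbance mean is unknown, the Gramian bound is sharp for almost every plant. We also find the sharp threshold for bounded Lipschitz output feedback when the data are independent open-loop episodes and the disturbances within an episode are arbitrarily dependent. All results are asymptotic, and no convergence rate is claimed.
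\end{abstract}

\section{INTRODUCTION}
By the fundamental lemma of Willems et al.~\cite{Willems}, one persistently exciting record of a controllable LTI system determines all trajectories of a given length. An experiment on the plant can thus be replaced by a computation on stored data. For a stochastic plant, the analogous statement would be that stored data can replace a closed-loop experiment \emph{in distribution}.

Pan, Ou and Faulwasser extended the lemma to non-Gaussian process disturbances~\cite{Pan21} and built a stochastic predictive controller on this extension~\cite{Pan22}. Their representation is exact if past disturbances are included in the Hankel matrices and the disturbance distribution is known. For unmeasured disturbances they insert estimates. The Hankel matrices then describe an identified model instead of the plant, and the effect of this substitution is left open in~\cite[Section V]{Pan22}. Ou et al.~\cite{Ou25} remove the disturbance rows, but need a disturbance-free record, either measured or reconstructed. Other recent work recovers the deterministic behavior from many noisy experiments~\cite{Kiani}, adopts Gaussian trajectory models~\cite{Sasfi}, or tightens constraints under sub-Gaussian bounds~\cite{Teutsch}.

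The obstacle is one of scale. A model estimated from $T$ samples has an error of order $T^{-1/2}$, and an experiment of length proportional to $T$ detects errors of exactly this size. Such an experiment therefore has a different law on the model than on the plant, however large $T$ is, cf.\ Section~\ref{sec:examples}. An unknown disturbance density makes matters worse, since in general it cannot even be estimated at the rate $T^{-1/2}$.

This paper determines how much closed-loop experimentation a long record can replace. The plant, the disturbance realizations and the disturbance density are all unknown. The density is assumed to have finite variance and finite Fisher information.
\begin{itemize}
\item For measured states, i.i.d.\ disturbances and one trajectory from a stable experiment, we construct a simulator that is asymptotically indistinguishable from the plant (Theorem~\ref{thm:main}). The controller is a black box and may be dynamic, discontinuous or learning. Apart from a bound on single samples, the only restriction on the simulated signals is that the Gramian of $(x,u,1)$ stays below the recorded one. Asymptotically valid certificates for closed-loop chance constraints follow (Corollary~\ref{cor:cert}).
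\item If the limiting Gramian violates this bound and the disturbance mean is unknown, then every method fails for almost every plant (Theorem~\ref{thm:converse}).
\item For independent input-output episodes we drop the state measurement, stability, any bound on the system order, and independence of the disturbances over time. For bounded Lipschitz feedback we obtain a sharp threshold of a different form (Theorem~\ref{thm:io}).
\end{itemize}

The question is one of comparing statistical experiments in the sense of Le Cam~\cite{LeCam}. For fixed designs with Gaussian noise, the ordering by Gramians is due to Hansen and Torgersen~\cite{HT}. Sample amplification~\cite{Axelrod} concerns more samples from an unchanged distribution. Replaying logged transitions to a learning agent is studied in~\cite{Mandel,Tang}, and Gaussian limits of adaptive experiments in~\cite{HP}. To our knowledge, the literature contains no simulator with a total variation guarantee at the sharp data length for feedback and an unknown density.

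Several of our tools are borrowed. Randomizing an estimate to restore the law of residuals goes back to Durbin~\cite{Durbin}, see also~\cite{BJ}. We use adaptive one-step estimation~\cite{Bickel,Kreiss}, score matching~\cite{Hyv}, and a reversible Gaussian kernel of Crank--Nicolson type~\cite{Cotter}. The online recursion resembles predictive resampling~\cite{Fong} with the sign reversed. Its analysis balances energy against volume, as in Hamiltonian Monte Carlo~\cite{Duane}.

Section~\ref{sec:prelim} introduces the setting and two auxiliary results. Section~\ref{sec:main} contains the simulator and its analysis, and Section~\ref{sec:io} treats output feedback. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\subsubsection*{Notation}
Limits are taken as $T\to\infty$ for a fixed plant, and dependence on $T$ is mostly suppressed. We set $m\doteq\lceil T^{4/5}\rceil$ and $\ell\doteq\lceil\log T\rceil$. The Euclidean and Frobenius norms are $|\cdot|$. For a vector field $f$, the Jacobian is $\nabla f$, and $\|f\|_{C^2}$ is the largest supremum norm of $f$ and its first two derivatives. Given the disturbance density $p$, let $\av f\doteq\int fp$ and $\|f\|_p\doteq\av{|f|^2}^{1/2}$. We write $Z\approx Z'$ if the total variation distance $\tv$ of the two laws tends to zero. For densities $q,q'$,
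\begin{equation}\label{eq:tv}
\tv(q,q')=\mean_q\big[(1-q'/q)_+\big].
\end{equation}
Hence $\tv\to0$ whenever the log-ratio is $o_P(1)$ under one of the two laws.

\section{Preliminaries}\label{sec:prelim}
\subsection{Stochastic LTI systems and recorded data}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+W_t,\qquad x_t\in\R^{n},\quad u_t\in\R^{n_u},
\end{equation}
with unknown $A$ and $B$, and let $z_t\doteq[x_t^\top,u_t^\top,1]^\top$.

\begin{assumption}[Disturbances]\label{ass:W}
The $W_t$ are i.i.d.\ and unmeasured. Their unknown density $p$ has finite variance and finite Fisher information, i.e., $\sqrt p$ lies in the Sobolev space $H^1(\R^n)$. The mean need not be zero.\End
\end{assumption}

This covers Gaussian and Laplace laws, gamma and beta laws with shape parameters above two, and any finite-variance law convolved with a nondegenerate Gaussian. It excludes uniform and discrete laws. Let $s\doteq-\nabla p/p$ be the score and $J\doteq\av{ss^\top}$. Integration by parts gives
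\begin{equation}\label{eq:ibp}
\av s=0,\qquad \av{fs^\top}=\av{\nabla f}\quad\text{if }\|f\|_{C^2}<\infty .
\end{equation}
Moreover $J\succ0$, since a density cannot be constant along a direction.

\begin{assumption}[Record]\label{ass:data}
The record consists of the first $T$ transitions of one trajectory of~\eqref{eq:sys}. The input $u_t$ is a function of $x_0,\dots,x_t$ and of an exogenous signal $v$, and $(x_0,v)$ is independent of the disturbances. Furthermore:
\begin{itemize}
\item[(i)] $T^{-1}\sum_{t<T}z_tz_t^\top$ tends in probability to a deterministic $M\succ0$, and $\sum_{t<T}|z_t|^4=O_P(T)$;
\item[(ii)] there is a constant $L_0$ such that $\sum_{t<T}|z_t(w)-z_t(w')|^2\le L_0\sum_{t<T}|w_t-w_t'|^2$ for all $T$, all $(x_0,v)$ and all disturbance sequences $w,w'$.\End
\end{itemize}
\end{assumption}

The pre-stabilized experiment $u_t=Kx_t+v_t$ of~\cite[Section IV-B]{Pan22} qualifies if $A+BK$ is Schur stable, the $v_t$ are i.i.d.\ with positive definite covariance, and $v_t$ and $W_t$ have fourth moments. We call the first $m=o(T)$ transitions the \emph{pilot}.

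\begin{definition}[Admissible experiment]\label{def:exp}
At step $k=0,1,\dots$, an \emph{experiment} either stops or submits a query $\tilde z_k=[\tilde x_k^\top,\tilde u_k^\top,1]^\top$ and receives a response $\tilde y_k$. Each decision is a measurable function of the earlier responses, the pilot and an independent random seed. The plant responds with $\tilde y_k=A\tilde x_k+B\tilde u_k+\tilde W_k$, where the $\tilde W_k$ are fresh i.i.d.\ disturbances. The \emph{transcript} consists of pilot, seed, queries and responses. The experiment is \emph{$\eta$-admissible} if, whatever the responses,
\begin{equation}\label{eq:budget}
\sum_k\tilde z_k\tilde z_k^\top\preceq(1-2\eta)\,TM,\qquad \max_k|\tilde z_k|\le T^{1/3}.
\end{equation}
\end{definition}

Closed-loop operation means $\tilde x_{k+1}=\tilde y_k$, and any other choice is a reset. The last diagonal entry in~\eqref{eq:budget} limits the number of queries to $(1-2\eta)T$.

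\subsection{Likelihood ratios of predictable shifts}
Let $(\mathcal F_k)$ be a filtration such that $W_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. A sequence is \emph{predictable} if its $k$-th term is $\mathcal F_k$-measurable. Write $\mean_k\doteq\mean[\,\cdot\,|\mathcal F_k]$. We use two standard facts on triangular arrays.
\begin{itemize}
\item[(M1)] Let $Z_k$ be $\mathcal F_{k+1}$-measurable with $\sum\mean_k|Z_k|^2=O_P(\alpha_T^2)$. Then $\sum|Z_k|^2=O_P(\alpha_T^2)$, and the partial sums of $Z_k-\mean_kZ_k$ are uniformly $O_P(\alpha_T)$. The same holds with $o_P$.
\item[(M2)] Let $b_k$ be predictable with $\sum|b_k|=O_P(1)$ and $\max|b_k|=o_P(1)$. Let $f$ be $\mathcal F_0$-measurable with $\av{|f-f_0|}=o_P(1)$ for a fixed $f_0$ with $\av{|f_0|}<\infty$. Then $\sum b_kf(W_k)=\av{f_0}\sum b_k+o_P(1)$ and $\max|b_kf(W_k)|=o_P(1)$.
\end{itemize}
For (M1), stop before the predictable sum exceeds a given level and apply the inequalities of Markov and Doob. For a fixed bounded function, (M2) follows from (M1). In general, replace $f$ by a truncation $f_1$ of $f_0$. The summed absolute error has compensator $\av{|f-f_1|}\sum|b_k|$, which can be made arbitrarily small in probability.

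The next expansion is classical~\cite{Swensen}. We prove it in the form we need, which does not require the quadratic term to converge.

\begin{lemma}[Quadratic expansion]\label{lem:lan}
Let Assumption~\ref{ass:W} hold, and let $a_k\in\R^n$ be predictable with $\sum|a_k|^2=O_P(1)$ and $\max|a_k|=o_P(1)$. Then
\[
\sum\log\frac{p(W_k+a_k)}{p(W_k)}=-\sum a_k^\top s(W_k)-\frac12\sum a_k^\top Ja_k+o_P(1).
\]
\end{lemma}
\begin{proof}
As $\sqrt p\in H^1$, we have $\|\sqrt p(\cdot+a)-\sqrt p+\frac12a^\top s\sqrt p\|_{L^2}=o(|a|)$. Put $r_k\doteq\sqrt{p(W_k+a_k)/p(W_k)}-1$, $Z_k\doteq r_k+\frac12a_k^\top s(W_k)$ and $\kappa\doteq\sum a_k^\top Ja_k$. Then $\sum\mean_kZ_k^2=o_P(1)$, and
\[
\mean_kZ_k=\mean_kr_k=-\tfrac12\|\sqrt p(\cdot+a_k)-\sqrt p\|_{L^2}^2=-\tfrac18a_k^\top Ja_k+o(|a_k|^2).
\]
By (M1), $\sum r_k=-\frac12\sum a_k^\top s(W_k)-\kappa/8+o_P(1)$ and $\sum Z_k^2=o_P(1)$. Applying (M2) to the entries of $ss^\top$ then gives $\sum r_k^2=\kappa/4+o_P(1)$ and $\max|r_k|=o_P(1)$. The claim follows from $2\log(1+r)=2r-r^2+o(r^2)$.
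\end{proof}

\subsection{Data-driven estimation of the score}
Fix smooth, compactly supported vector fields $\psi_1,\psi_2,\dots$ on $\R^n$ that are uniformly dense among the continuous compactly supported fields. After inserting zero fields we may assume $\|\psi_j\|_{C^2}\le j$. Given pilot residuals $\hat w_0,\dots,\hat w_{m-1}$, let $\hat\jmath\le\ell$ minimize $\sum_{t<m}\big(|\psi_j|^2-2\trace\nabla\psi_j\big)(\hat w_t)$, and set
\begin{equation}\label{eq:psi}
\psi\doteq\psi_{\hat\jmath}-\frac1m\sum_{t<m}\psi_{\hat\jmath}(\hat w_t),\qquad
\hat J\doteq\frac1m\sum_{t<m}\psi(\hat w_t)\psi(\hat w_t)^\top .
\end{equation}

\begin{lemma}[Score estimate]\label{lem:score}
Let Assumption~\ref{ass:W} hold and let $m^{-1}\sum_{t<m}|\hat w_t-W_t|=O_P(m^{-1/2})$. Then $\|\psi\|_{C^2}\le2\ell$, $\|\psi-s\|_p=o_P(1)$, $\av\psi=o_P(T^{-1/3})$ and $\hat J=J+o_P(1)$.
\end{lemma}
\begin{proof}
The entries of $\psi_j$, $\nabla\psi_j$ and $\psi_j\psi_j^\top$ with $j\le\ell$ are $O(\ell)$ functions, each with supremum norm and Lipschitz constant $O(\ell^2)$. By Chebyshev's inequality and the hypothesis, all their averages over the residuals are within $O_P(\ell^3m^{-1/2})=o_P(T^{-1/3})$ of their means. By~\eqref{eq:ibp}, the mean of the criterion is $\|\psi_j-s\|_p^2-\trace J$. The $\psi_j$ are dense for $\|\cdot\|_p$, so $\|\psi_{\hat\jmath}-s\|_p=o_P(1)$ and hence $\av{\psi_{\hat\jmath}}=o_P(1)$. All assertions follow.
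\end{proof}

\section{Data-driven Closed-loop Experiments}\label{sec:main}
The simulator has two phases. Offline, it splits the record into an i.i.d.\ disturbance sample and an independent Gaussian estimate of the plant. Online, it spends the information in this estimate one query at a time.

\subsection{Recovery of the disturbances in distribution}
We begin with a way of moving a sample by a random amount without changing its law. Let $\xi$ be a random element and $V$ an independent random vector with Lebesgue density $P$. Let $S$ be a function with values in $\R^r$, and let $\sigma_h$, $h\in\R^r$, be bijections that preserve Lebesgue measure. These maps are jointly measurable and may depend on $\xi$ and $T$. The dimension $r$ and the matrices $\Inf\succeq0$, $C\succ0$ and $\Omega\succ0$ are fixed.

\begin{lemma}[Random shifts that preserve the law]\label{lem:exchange}
Suppose that $S(V)=O_P(1)$ and that, for each fixed $h$,
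\begin{equation}\label{eq:two}
\log\frac{P(\sigma_hV)}{P(V)}=-h^\top S(V)-\tfrac12h^\top\Inf h+o_P(1),\qquad
S(\sigma_hV)=S(V)+\Inf h+o_P(1).
\end{equation}
Let $\Sigma\doteq2C-C\Inf C\succ0$. Given $(\xi,V)$, let $H$ be Gaussian with mean $CS(V)+o_P(1)$ and covariance $\Sigma+o_P(1)$. Put $V^*\doteq\sigma_H^{-1}V$.
\begin{itemize}
\item[(i)] We have $(\xi,V^*)\approx(\xi,V)$.
\item[(ii)] Let $C=\Inf^{-1}$. Given $(\xi,V)$, let $H'$ be independent of $H$ and Gaussian with mean $CS(V)+o_P(1)$ and covariance $\Omega+o_P(1)$. Then $(\xi,V^*,H')\approx(\xi,V,G)$, where $G\sim\Nor(0,\Inf^{-1}+\Omega)$ is independent of $(\xi,V)$.
\end{itemize}
\end{lemma}
\begin{proof}
Dropping the $o_P(1)$ terms in the Gaussian parameters costs $o(1)$ in total variation. Let $q(\cdot|y)$ be the density of $\Nor(Cy,\Sigma)$. Since $2I-C\Inf=\Sigma C^{-1}$, a difference of squares gives
\begin{equation}\label{eq:balance}
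\log\frac{q(h\,|\,y+\Inf h)}{q(-h\,|\,y)}
=\tfrac12\big((2I-C\Inf)h\big)^\top\Sigma^{-1}C(2y+\Inf h)=h^\top y+\tfrac12h^\top\Inf h .
\end{equation}
Given $\xi$, the pair $(V^*,H)$ has density $P(\sigma_hv)\,q(h|S(\sigma_hv))$. We compare it with the reference density $P(v)\,q(-h|S(v))$, whose first marginal is $P$.

Under the reference law, $H$ is tight and has a uniformly bounded conditional density. If $R(h)$ is one of the remainders in~\eqref{eq:two}, then for all $b,\epsilon>0$
\[
\prob[|R(H)|>\epsilon]\le\prob[|H|>b]+\sup q\int_{|h|\le b}\prob[|R(h)|>\epsilon]\,dh .
\]
By dominated convergence, \eqref{eq:two} thus also holds at $h=H$. By~\eqref{eq:balance}, the log-ratio of the two densities is $o_P(1)$, and~\eqref{eq:tv} proves (i).

For (ii), let $\varphi$ be the density of $\Nor(0,\Omega)$. Multiply the first density by $\varphi(h'-CS(\sigma_hv))$ and the reference density by $\varphi(h'-CS(v)-h)$. By~\eqref{eq:two}, the log-ratio remains $o_P(1)$. Under the reference law, $CS(v)+H$ has conditional law $\Nor(0,\Inf^{-1})$ for every $(\xi,v)$. This proves (ii).
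\end{proof}

We apply this to a regression that covers both settings of the paper,
\[
Y_t=\Phi_t\theta+W_t-c,\qquad m\le t<T .
\]
Here $\xi$ collects the pilot and all exogenous signals, and it is independent of $W\doteq(W_m,\dots,W_{T-1})$. The observed matrix $\Phi_t=\Phi_t(W)$ depends only on $\xi$ and $W_m,\dots,W_{t-1}$. The unknowns $\theta\in\R^r$ and $c\in\R^n$, a preliminary estimate $\bar\theta$, and the field $\psi$ are functions of $\xi$. In this subsection, sums run over $m\le t<T$. With $\bar e_t\doteq Y_t-\Phi_t\bar\theta$, we take one Newton step and randomize it twice:
\begin{subequations}\label{eq:recover}
\begin{gather}
\hat\theta\doteq\bar\theta+\Big(\sum\Phi_t^\top\nabla\psi(\bar e_t)\Phi_t\Big)^{-1}\sum\Phi_t^\top\psi(\bar e_t),\\
e_t^*\doteq Y_t-\Phi_t\big(\hat\theta+T^{-1/2}\Xi_1\big),\qquad\theta^\circ\doteq\hat\theta+T^{-1/2}\Xi_2 .
\end{gather}
\end{subequations}
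Given the record, $\Xi_1\sim\Nor(0,\hat\Inf^{-1})$ and $\Xi_2\sim\Nor(0,\hat\Omega)$ are drawn independently.

\begin{lemma}[Recovery of the disturbances]\label{lem:recover}
Let Assumption~\ref{ass:W} hold and put $g\doteq\psi(\cdot-c)$. Suppose that
\begin{itemize}
\item[(a)] $T^{-1}\sum\Phi_t^\top J\Phi_t$ and $\hat\Inf$ tend in probability to $\Inf\succ0$, and $\hat\Omega$ tends in probability to $\Omega\succ0$;
\item[(b)] $\sum|\Phi_t|^4=O_P(T)$, and $\sum|\Phi_t(w)-\Phi_t(w')|^2\le L_1\sum|w_t-w'_t|^2$ for a constant $L_1$;
\item[(c)] $\bar\theta-\theta=O_P(T^{-1/3})$, $\|g\|_{C^2}\le2\ell$, $\|g-s\|_p=o_P(1)$ and $\sum\Phi_t^\top\av g=o_P(\sqrt T)$.
\end{itemize}
Then $\big(\xi,(e_t^*+c)_t,\sqrt T(\theta^\circ-\theta)\big)\approx(\xi,W,G)$, where $G\sim\Nor(0,\Inf^{-1}+\Omega)$ is independent of $(\xi,W)$.
\end{lemma}
\begin{proof}
Let $S(w)\doteq T^{-1/2}\sum\Phi_t(w)^\top g(w_t)$. By~\eqref{eq:ibp}, $\av g=o_P(1)$ and $\av{\nabla g}=J+o_P(1)$. Hence (M1) gives
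\begin{equation}\label{eq:S}
S(W)=T^{-1/2}\sum\Phi_t^\top s(W_t)+o_P(1)=O_P(1),\qquad T^{-1}\sum\Phi_t^\top\nabla g(W_t)\Phi_t=\Inf+o_P(1).
\end{equation}
We have $W_t-c=\bar e_t+\Phi_t(\bar\theta-\theta)$ and $\sum|\Phi_t|^3=O_P(T)$. So $\mathcal H\doteq T^{-1}\sum\Phi_t^\top\nabla\psi(\bar e_t)\Phi_t$ differs from the matrix in~\eqref{eq:S} by $O_P(\ell T^{-1/3})$. Taylor expansion of $\psi$ at $\bar e_t$ yields $S(W)=\sqrt T\,\mathcal H(\hat\theta-\theta)+O_P(\ell T^{-1/6})$. Therefore
\begin{equation}\label{eq:eff}
\sqrt T(\hat\theta-\theta)=\Inf^{-1}S(W)+o_P(1).
\end{equation}

Define $w'=\sigma_hw$ recursively by $w_t'=w_t+T^{-1/2}\Phi_t(w')h$. Each block is translated by a function of the earlier blocks, so $\sigma_h$ is a bijection that preserves Lebesgue measure. Fix $h$ and put $D_t\doteq\Phi_t(\sigma_hW)-\Phi_t(W)$, which is predictable. By (b),
\[
\sum|D_t|^2\le2L_1|h|^2T^{-1}\Big(\sum|\Phi_t|^2+\sum|D_t|^2\Big),
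\]
and so $\sum|D_t|^2=O_P(1)$. Consequently $\Phi_t+D_t$ has the same limit in (a), the same fourth moment bound in (b), and the same second relation in~\eqref{eq:S} as $\Phi_t$. Moreover, by (M1) and the Cauchy--Schwarz inequality,
\[
T^{-1/2}\sum D_t^\top s(W_t)=o_P(1),\qquad T^{-1/2}\sum D_t^\top g(W_t)=O_P\big(T^{-1/2}+|\av g|\big)=o_P(1).
\]
Let $a_t\doteq T^{-1/2}(\Phi_t+D_t)h$, so that $\max|a_t|=O_P(T^{-1/4})$. Lemma~\ref{lem:lan} gives the first relation in~\eqref{eq:two}. The second follows from
\[
S(\sigma_hW)=T^{-1/2}\sum(\Phi_t+D_t)^\top\big(g(W_t)+\nabla g(W_t)a_t+O(\ell|a_t|^2)\big),
\]
in which the remainders contribute $O_P(\ell T^{-1/2})$.

Finally, let $H\doteq\sqrt T(\hat\theta-\theta)+\Xi_1$ and $H'\doteq\sqrt T(\theta^\circ-\theta)$. Then $(e_t^*+c)_t=\sigma_H^{-1}W$. By~\eqref{eq:eff}, Lemma~\ref{lem:exchange}(ii) applies.
\end{proof}

\subsection{Data-driven simulation algorithm}
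The simulator is summarized in Algorithm~\ref{alg}. Its online phase is a recursive estimator run backwards. A recursive estimator adds each regressor to its information matrix and moves along the score. Here each query is subtracted, and the estimate moves against the score. This keeps the remaining estimation error asymptotically centered given all responses so far, so that no controller can exploit it. The algorithm halts if a step is undefined or the $e_t^*$ are used up.

\begin{algorithm}[t]
\caption{Data-driven simulation of closed-loop experiments}\label{alg}
\textbf{Input:} the record and a margin $\eta\in(0,1/2)$\\
\textbf{Offline phase:}
\begin{algorithmic}[1]
\State On the pilot, regress $x_{t+1}$ on $z_t$ by least squares and keep the blocks $\bar A,\bar B$; set $\hat M\gets m^{-1}\sum_{t<m}z_tz_t^\top$
\State Compute $\psi$ and $\hat J$ by~\eqref{eq:psi} from $\hat w_t=x_{t+1}-\bar Ax_t-\bar Bu_t$, $t<m$
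\State Evaluate~\eqref{eq:recover} with $Y_t=x_{t+1}$, $\Phi_t=z_t^\top\otimes I_n$, $\bar\theta=\vect[\bar A\;\bar B\;0]$, $\hat\Inf=\hat M\otimes\hat J$, $\hat\Omega=\frac{\eta}{1-\eta}\hat\Inf^{-1}$
\State Define $\Theta_0$ by $\vect\Theta_0=\theta^\circ$; set $\Gamma_0\gets(1-\eta)T\hat M$
\end{algorithmic}
\textbf{Online phase, on receiving the query $\tilde z_k$:}
\begin{algorithmic}[1]
\State Respond with $\tilde y_k\gets\Theta_k\tilde z_k+e^*_{m+k}$
\State $\Gamma_{k+1}\gets\Gamma_k-\tilde z_k\tilde z_k^\top$
\State $\Theta_{k+1}\gets\Theta_k-\hat J^{-1}\psi(e^*_{m+k})\,\tilde z_k^\top\Gamma_{k+1}^{-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Closed-loop properties}
For an experiment $\pi$, let $Q^\pi$ be the law of its transcript on the plant, and let $\hat Q^\pi$ be the law of its transcript on Algorithm~\ref{alg}. The latter includes the randomness of the record.

\begin{theorem}[Fundamental lemma for closed-loop experiments]\label{thm:main}
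Let Assumptions~\ref{ass:W} and~\ref{ass:data} hold and fix $\eta\in(0,1/2)$. Then
\[
\lim_{T\to\infty}\ \sup_{\pi\ \eta\text{-admissible}}\ \tv\big(\hat Q^\pi,Q^\pi\big)=0 .
\]
\end{theorem}
\begin{proof}
It suffices to consider an arbitrary sequence of admissible experiments. After the experiment stops we set $\tilde z_k=0$, so that there are always $N\doteq T-m$ steps.

\emph{Step 1: the offline phase.} By (M1), the pilot estimate has error $O_P(m^{-1/2})$, so Lemma~\ref{lem:score} applies. Since $\av{\nabla\psi}=J+o_P(1)$, with probability tending to one we may define
\[
c\doteq\av{\nabla\psi}^{-1}\av\psi=o_P(T^{-1/3}),\qquad\Theta\doteq[A\;B\;c],\qquad g\doteq\psi(\cdot-c).
\]
Then $x_{t+1}=\Theta z_t+W_t-c$ and $\|g-s\|_p=o_P(1)$. The choice of $c$ cancels the constant and linear terms in the Taylor expansion of $\av g$, which leaves
\begin{equation}\label{eq:centre}
\av g=O(\ell|c|^2)=o_P(T^{-1/2}).
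\end{equation}
Hence Lemma~\ref{lem:recover} applies with $\theta=\vect\Theta$, $\Inf=M\otimes J$ and $\Omega=\frac\eta{1-\eta}\Inf^{-1}$. Introduce
\[
W_k^*\doteq e^*_{m+k}+c,\qquad\Delta_k\doteq\sqrt T(\Theta_k-\Theta),\qquad\Lambda_k\doteq\Gamma_k/T,\qquad\zeta_k\doteq\tilde z_k/\sqrt T,
\]
and the Gaussian densities
\[
\varphi_\Lambda(\Delta)\doteq\text{const}\cdot(\det\Lambda)^{n/2}\exp\big(-\tfrac12\trace(\Delta^\top J\Delta\Lambda)\big),
\]
where the constant does not depend on $\Lambda$. The online phase sees the record only through the pilot, the $e_t^*$ and $\Theta_0$. Also $\Lambda_0=(1-\eta)M+o_P(1)$. At a cost of $o(1)$ in total variation, we may therefore assume the following: given pilot and seed, the $W_k^*$ are i.i.d.\ with density $p$, and $\Delta_0$ is independent of them with density $\varphi_{\Lambda_0}$. Let $\mathcal F_k$ be generated by pilot, seed, $\Delta_0$ and $W_0^*,\dots,W_{k-1}^*$.

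\emph{Step 2: the implied disturbances.} Put $\tilde W_k\doteq\tilde y_k-A\tilde x_k-B\tilde u_k$ while the experiment runs, and $\tilde W_k\doteq W_k^*$ afterwards. The transcript is the same function of pilot, seed and $(\tilde W_k)$ on the simulator as on the plant. We thus have to show that, given pilot and seed, the law of $(\tilde W_k)$ approaches $p^{\otimes N}$ in total variation.

With $f\doteq J\hat J^{-1}g$, $a_k\doteq\Delta_k\zeta_k$ and $b_k\doteq\zeta_k^\top\Lambda_{k+1}^{-1}\zeta_k$, the online phase reads
\begin{equation}\label{eq:step}
\tilde W_k=W_k^*+a_k,\qquad\Lambda_{k+1}=\Lambda_k-\zeta_k\zeta_k^\top,\qquad\Delta_{k+1}=\Delta_k-J^{-1}f(W_k^*)\,\zeta_k^\top\Lambda_{k+1}^{-1}.
\end{equation}
The quantities $\zeta_k$, $\Lambda_{k+1}$, $a_k$ and $b_k$ are predictable. We have $\|f-s\|_p=o_P(1)$ and $\av{\nabla f}=J+o_P(1)$, and~\eqref{eq:centre} gives $\av f=o_P(T^{-1/2})$.

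We discard a set of pilots of vanishing probability. Then $\|f\|_{C^2}=O(\ell)$, and~\eqref{eq:budget} ensures $\Lambda_k\succeq\frac\eta2M$ for all $k$. Using~\eqref{eq:budget} again,
\[
\sum|\zeta_k|^2+\sum b_k=O(1),\qquad\max|\zeta_k|^2+\max b_k=O(T^{-1/3}).
\]
By (M1), the martingale part of $\Delta_k-\Delta_0$ is uniformly $O_P(1)$. Its drift is at most $O(|\av f|\sum|\zeta_k|)=O(|\av f|\sqrt T)=o_P(1)$. Therefore $\max|\Delta_k|=O_P(1)$, and
\begin{equation}\label{eq:a}
\sum|a_k|^2=O_P(1),\qquad\max|a_k|=o_P(1).
\end{equation}

\emph{Step 3: change of variables.} Condition on pilot and seed. Then $\zeta_k$ and $\Lambda_{k+1}$ are measurable functions of $\tilde W_0,\dots,\tilde W_{k-1}$. For fixed values of these variables, consider the map $(W_k^*,\Delta_k)\mapsto(\tilde W_k,\Delta_{k+1})$. It consists of the shear $(W_k^*,\Delta_k)\mapsto(W_k^*,\Delta_{k+1})$, followed by
\[
W_k^*\mapsto\tilde W_k=W_k^*+b_kJ^{-1}f(W_k^*)+\Delta_{k+1}\zeta_k .
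\]
Since $b_k\ell\to0$ uniformly, for large $T$ the map is a diffeomorphism with Jacobian determinant
\[
d_k\doteq\det\big(I+b_kJ^{-1}\nabla f(W_k^*)\big)>0 .
\]
We apply these maps for $k=0,\dots,N-1$ and use Fubini's theorem each time. This needs no regularity of the controller. It shows that $(\tilde W_0,\dots,\tilde W_{N-1},\Delta_N)$ has a density, whose value at the realized point is $\varphi_{\Lambda_0}(\Delta_0)\prod_k\big(p(W_k^*)/d_k\big)$.

As reference we take $\varphi_{\Lambda_N}(\Delta_N)\prod_kp(\tilde W_k)$. Since $\Lambda_N$ is a function of the $\tilde W_k$ alone, this is a probability density under which the $\tilde W_k$ are i.i.d.\ with density $p$. With $\mathcal E_k\doteq\frac12\trace(\Delta_k^\top J\Delta_k\Lambda_k)$, the log-ratio of the reference density to the actual one is
\begin{equation}\label{eq:ratio}
\sum\log\frac{p(W_k^*+a_k)}{p(W_k^*)}+(\mathcal E_0-\mathcal E_N)+\frac n2\log\frac{\det\Lambda_N}{\det\Lambda_0}+\sum\log d_k .
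\end{equation}

\emph{Step 4: cancellation.} By~\eqref{eq:a} and Lemma~\ref{lem:lan}, the first term of~\eqref{eq:ratio} is
\[
-\sum a_k^\top s(W_k^*)-\tfrac12\sum a_k^\top Ja_k+o_P(1).
\]
For the second term, \eqref{eq:step} gives the exact identity
\[
\mathcal E_k-\mathcal E_{k+1}=a_k^\top f(W_k^*)+\tfrac12a_k^\top Ja_k-\tfrac12b_k\,(f^\top J^{-1}f)(W_k^*).
\]
We have $\sum a_k^\top(f-s)(W_k^*)=o_P(1)$. Indeed, the martingale part is $o_P(1)$ by (M1), and the drift is at most $|\av f|\sum|a_k|=o_P(T^{-1/2})\,O_P(\sqrt T)$. Since $\av{s^\top J^{-1}s}=n$, (M2) shows that the first two terms of~\eqref{eq:ratio} add up to $-\frac n2\sum b_k+o_P(1)$.

Next, $\det\Lambda_k=(1+b_k)\det\Lambda_{k+1}$, so the third term is $-\frac n2\sum b_k+o(1)$. Finally, $\ell^2\sum b_k^2\to0$ and (M1) give
\[
\sum\log d_k=\sum b_k\trace\big(J^{-1}\nabla f(W_k^*)\big)+o(1)=n\sum b_k+o_P(1).
\]
Hence~\eqref{eq:ratio} is $o_P(1)$, and~\eqref{eq:tv} completes the proof.
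\end{proof}

\begin{remark}[Scope]\label{rem:scope}
Any experiment can be stopped just before it would violate~\eqref{eq:budget}. For an arbitrary experiment, the error is therefore at most $o(1)$ plus the probability that~\eqref{eq:budget} fails on the plant. Also, apart from Assumption~\ref{ass:data}, the proof uses only that the regressor is predictable and has last entry one. It thus applies equally to ARX models and to models that are linear in known nonlinear features.\End
\end{remark}

By Theorem~\ref{thm:main}, a testing or tuning procedure within the budget keeps its error probabilities, up to $o(1)$, when it is run on the record. As an instance, take any controller designed from the pilot, for example the predictive controller of~\cite{Pan22}. Choose a task length, a law for the initial state and a violation event. Let $\varepsilon_\pi$ be the probability, given the pilot, of a violation in one closed-loop run \emph{of the plant}.

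\begin{corollary}[Certification of closed-loop chance constraints]\label{cor:cert}
Let Assumptions~\ref{ass:W} and~\ref{ass:data} hold and let $\eta\in(0,1/3)$. Perform $R$ runs on Algorithm~\ref{alg}, restarting the controller and drawing a new initial state for each run. Accept if all runs are completed, at most $r$ of them contain a violation, and
\[
\sum_k\tilde z_k\tilde z_k^\top\preceq(1-3\eta)\sum_{t<T}z_tz_t^\top,\qquad\max_k|\tilde z_k|\le T^{1/3}.
\]
Then, uniformly in the controller, the task, $R$, $r$ and $\varepsilon$,
\[
\prob[\text{accept and }\varepsilon_\pi>\varepsilon]\le\sum_{i=0}^r\binom Ri\varepsilon^i(1-\varepsilon)^{R-i}+o(1).
\]
\end{corollary}
\begin{proof}
With probability tending to one, $(1-3\eta)\sum z_tz_t^\top\preceq(1-2\eta)TM$. In that case, acceptance implies that the experiment, stopped as in Remark~\ref{rem:scope}, completes all runs with at most $r$ violations. The intersection of this event with $\{\varepsilon_\pi>\varepsilon\}$ is determined by the transcript. On the plant its probability is at most the binomial sum. Now apply Theorem~\ref{thm:main}.
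\end{proof}

The acceptance test involves observed quantities only. By uniformity, $\varepsilon$ may decrease with $T$.

\subsection{Sharpness of the excitation condition}
A \emph{method} is any sequence of Markov kernels $\mathsf K$ from records to transcripts. It need not be causal. Let $P_\vartheta$ and $Q_\vartheta$ be the laws of record and transcript, depending measurably on a parameter $\vartheta$ in an open subset of a Euclidean space. The method \emph{succeeds} at $\vartheta$ if $\delta_T(\vartheta)\doteq\tv(\mathsf KP_\vartheta,Q_\vartheta)\to0$. A method can always succeed at one plant by guessing it, so a converse must allow exceptions. We use the argument that confines superefficiency to null sets~\cite[Chapter 8]{vdV}.

\begin{lemma}[Information cannot increase]\label{lem:converse}
Fix $h$. For each $\vartheta$ in a set $\mathcal S$, suppose that the log-likelihood ratios of $\vartheta+h/\sqrt T$ against $\vartheta$ converge in law, under $\vartheta$, to $\Nor(-\nu_P/2,\nu_P)$ for the record and to $\Nor(-\nu_Q/2,\nu_Q)$ for the transcript, with $\nu_Q>\nu_P$. Then every method fails at almost every $\vartheta\in\mathcal S$.
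\end{lemma}
\begin{proof}
Set $\delta_T\doteq1$ outside the parameter set. Let $\mathcal B$ be a bounded measurable set on which the method succeeds. Then
\[
\int_{\mathcal B}\delta_T(\vartheta+h/\sqrt T)\,d\vartheta\le\int_{\mathcal B}\delta_T(\vartheta)\,d\vartheta+\big\|1_{\mathcal B}(\cdot-h/\sqrt T)-1_{\mathcal B}\big\|_{L^1}\to0 .
\]
Along a subsequence, $\delta_T(\vartheta+h/\sqrt T)\to0$ for almost every $\vartheta\in\mathcal B$. Kernels contract total variation. For these $\vartheta$ we therefore have, along the subsequence,
\[
\tv\big(Q_\vartheta,Q_{\vartheta+h/\sqrt T}\big)\le\tv\big(P_\vartheta,P_{\vartheta+h/\sqrt T}\big)+o(1).
\]
If $\vartheta\in\mathcal S$, then by~\eqref{eq:tv} each side tends to $\tv(\Nor(0,1),\Nor(\sqrt\nu,1))$ with the respective $\nu$. This quantity is strictly increasing in $\nu$, a contradiction.
\end{proof}

\begin{theorem}[Necessity of the Gramian bound]\label{thm:converse}
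Fix a density $p$ as in Assumption~\ref{ass:W}, the law of $(x_0,v)$, the input rule of the record, and a sequence of finite experiments that do not use the pilot. For $\vartheta=[A\;B\;c]$, consider~\eqref{eq:sys} with disturbance density $p(\cdot-c)$. Let $\mathcal S$ be the set of $\vartheta$ for which Assumption~\ref{ass:data}(i) holds and for which, on the plant, there is a deterministic $\tilde M$ with
\[
T^{-1}\sum_k\tilde z_k\tilde z_k^\top=\tilde M+o_P(1),\qquad\tilde M\not\preceq M,\qquad\max_k|\tilde z_k|=o_P(\sqrt T).
\]
Then every method, even one that knows $p$, $v$ and the experiments, fails at almost every $\vartheta\in\mathcal S$.
\end{theorem}
\begin{proof}
For a rational vector $b$, let $h$ be the matrix with first row $b^\top$ and all other rows zero. Both log-likelihood ratios have the form in Lemma~\ref{lem:lan}, with shifts $-hz_t/\sqrt T$ and $-h\tilde z_k/\sqrt T$. The predictable variances of their linear terms tend to $\nu_P=J_{11}\,b^\top Mb$ and $\nu_Q=J_{11}\,b^\top\tilde Mb$. The conditional Lindeberg condition holds because $\|s\|_p<\infty$ and the largest shift is $o_P(1)$. By the martingale central limit theorem, Lemma~\ref{lem:converse} applies to $\{\vartheta\in\mathcal S:b^\top\tilde Mb>b^\top Mb\}$. These countably many sets cover $\mathcal S$.
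\end{proof}

\begin{remark}[Closed-loop steps per recorded step]
Suppose that $N$ steps of a fixed controller on the plant satisfy $N^{-1}\sum\tilde z_k\tilde z_k^\top=M_\pi+o_P(1)$ and $\max|\tilde z_k|=o_P(N^{1/3})$. Define
\begin{equation}\label{eq:rate}
\rho^\star\doteq1/\lambda_{\max}(M^{-1}M_\pi)\le1 .
\end{equation}
If $\rho<\rho^\star$, then Algorithm~\ref{alg} with small $\eta$ reproduces $\lfloor\rho T\rfloor$ steps. Every method fails for almost every such plant with $\rho>\rho^\star$. The Fisher information does not appear in~\eqref{eq:rate}.\End
\end{remark}

\section{Output Feedback and Dependent Disturbances}\label{sec:io}
We now remove the state measurement and the independence over time. An \emph{episode} of fixed length $L$ obeys
\[
y_k=\sum_{i=0}^{k-1}G_{k-i}u_i+w_k,\quad k=1,\dots,L,\qquad\text{or, stacked,}\qquad Y=\Phi(U)\theta+W .
\]
The vector $\theta$ collects the unknown Markov parameters $G_1,\dots,G_L$, and $\Phi$ is linear. The vector $W$ contains the response to the initial state, the filtered process disturbances and the measurement noise.

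\begin{assumption}[Episodic record and controller]\label{ass:io}
The record consists of $T$ i.i.d.\ episodes $(U_t,Y_t)$. The stacked vector $W$ has a density $p$ as in Assumption~\ref{ass:W}, with no further restriction on the dependence among $w_1,\dots,w_L$. The input $U$ is bounded, independent of $W$, and has zero mean and positive definite covariance. The controller $u_k=\pi_k(y_1,\dots,y_k)$ is fixed, known, bounded and Lipschitz.\End
\end{assumption}

For example, suppose that the measurement noise is i.i.d., independent of all other signals, and satisfies Assumption~\ref{ass:W}. Then the initial state and the process disturbances may have any joint law of finite variance, because convolution does not increase Fisher information.

Let $F_\theta(w)$ be the value of $\Phi(U)$ in the closed loop with parameter $\theta$ and disturbance $w$. This function is bounded, and it is Lipschitz in $(\theta,w)$ for bounded $\theta$. Its $k$-th block row depends only on $w_1,\dots,w_{k-1}$. Define
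\[
s_\pi\doteq F_\theta^\top s,\qquad\Inf_\pi\doteq\av{s_\pi s_\pi^\top},\qquad\Inf_0\doteq\mean\big[\Phi(U)^\top J\Phi(U)\big]\succ0 .
\]

For $\rho\in(0,1)$ and $N\doteq\lfloor\rho T\rfloor$, consider the following method. The pilot now consists of the first $m$ episodes, and $\Phi_t\doteq\Phi(U_t)$.
\begin{enumerate}
\item On the pilot, compute the least-squares estimate $\bar\theta$, and then $\psi$ and $\hat J$ by~\eqref{eq:psi}. Let $\hat\Inf$ be the pilot average of $\Phi_t^\top\hat J\Phi_t$, and let $\gamma\doteq F_{\bar\theta}^\top\psi$.
\item Let $\hat\Inf_\pi$ be the average of $\gamma(\bar e_t)\gamma(\bar e_t)^\top$ over $t\ge m$. Evaluate~\eqref{eq:recover} with $\hat\Omega\doteq\hat\Inf^{-1}-\frac\rho{1-\rho}\hat\Inf^{-1}\hat\Inf_\pi\hat\Inf^{-1}$.
\item Let $\gamma_1$ be the average of $\gamma(e_t^*)$ over the first $N$ vectors $e_t^*$, and $\gamma_2$ the average over the others. Put $\theta^\dagger\doteq\theta^\circ-\rho\hat\Inf^{-1}(\gamma_1-\gamma_2)$.
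\item Return the closed-loop episodes of the model $\theta^\dagger$ driven by the first $N$ vectors $e_t^*$.
\end{enumerate}

\begin{theorem}[Fundamental lemma for output feedback]\label{thm:io}
Let Assumption~\ref{ass:io} hold and let $\rho\in(0,1)$.
\begin{itemize}
\item[(i)] If $\rho\,\Inf_\pi\prec(1-\rho)\Inf_0$, then the total variation distance between the returned episodes and $N$ independent closed-loop episodes of the plant tends to zero.
\item[(ii)] If $\rho\,\Inf_\pi\not\preceq(1-\rho)\Inf_0$, then there is a bounded smooth $b$ with $\av b=0$ such that the following holds. Every method fails for the plant with parameter $\theta'$ and density $(1+\lambda b)p$, for almost every $(\theta',\lambda)$ near $(\theta,0)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Likelihood expansion.} The map $\tau_h(w)\doteq w+F_\theta(w)h$ is triangular, so it is a bijection that preserves Lebesgue measure. For smooth compactly supported $\phi$, integration along $t\mapsto\tau_{th}(w)$ gives
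\[
\|\phi\circ\tau_h-\phi\|_{L^2}\le\|F_\theta\|_\infty|h|\,\|\nabla\phi\|_{L^2},\qquad\|\phi\circ\tau_h-\phi-\nabla\phi^\top F_\theta h\|_{L^2}=o(|h|).
\]
By density, the first bound, and with it the second, extends to $\phi\in H^1$. Hence
\begin{equation}\label{eq:dqm}
\big\|\sqrt{p\circ\tau_h}-\sqrt p+\tfrac12h^\top s_\pi\sqrt p\big\|_{L^2}=o(|h|).
\end{equation}
We use the following standard result~\cite[Theorem 7.2]{vdV}. Let densities $p_h$ satisfy $\|\sqrt{p_h}-\sqrt{p_0}-\frac12h^\top\beta\sqrt{p_0}\|_{L^2}=o(|h|)$. Then the score $\beta$ has mean zero, and for i.i.d.\ $Z_k\sim p_0$,
\begin{equation}\label{eq:iidlan}
\sum_{k=1}^N\log\frac{p_{h/\sqrt N}}{p_0}(Z_k)=N^{-1/2}\sum_{k=1}^Nh^\top\beta(Z_k)-\tfrac12\mean\big[(h^\top\beta(Z_1))^2\big]+o_P(1).
\end{equation}

\emph{Part (i).} Since $U$ is centered and independent of $W$, we have $\bar\theta-\theta=O_P(m^{-1/2})$ and $\sum\Phi_t=O_P(\sqrt T)$. By Lemma~\ref{lem:score}, $\|\gamma-s_\pi\|_p=o_P(1)$, and $\gamma$ has supremum norm and Lipschitz constant $O_P(\ell)$. It follows that $\hat\Inf$, $\hat\Inf_\pi$ and $\hat\Omega$ tend in probability to $\Inf_0$, $\Inf_\pi$ and
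\[
\Omega\doteq\Inf_0^{-1}-\tfrac\rho{1-\rho}\Inf_0^{-1}\Inf_\pi\Inf_0^{-1}.
\]
The hypothesis says exactly that $\Omega\succ0$, so Lemma~\ref{lem:recover} applies with $c=0$. Steps 3 and 4 use only the pilot, the $e_t^*$ and $\theta^\circ$. We may thus assume that these are independent, that the $e_t^*$ are i.i.d.\ with density $p$, and that $\sqrt T(\theta^\circ-\theta)\sim\Nor(0,\Inf_0^{-1}+\Omega)$.

Let $\xi$ be the pilot and let $V=(V_1,\dots,V_N)$ consist of the first $N$ vectors $e_t^*$. Let $\sigma_h$ apply $\tau\doteq\tau_{h/\sqrt N}$ to each block, and put $S(v)\doteq N^{-1/2}\sum_k(\gamma(v_k)-\av\gamma)$. We verify~\eqref{eq:two} with $\Inf=\Inf_\pi$.

As $S(V)=N^{-1/2}\sum s_\pi(V_k)+o_P(1)$, the first relation follows from~\eqref{eq:dqm} and~\eqref{eq:iidlan}. Given the pilot, $S(\sigma_hV)-S(V)$ has variance $O_P(\ell^2/N)$. Since $\tau$ preserves Lebesgue measure, its mean is
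\[
\sqrt N\int(\gamma\circ\tau)(p-p\circ\tau)=\int\Big[(\gamma\circ\tau)\big(\sqrt p+\sqrt{p\circ\tau}\big)\Big]\Big[\sqrt N\big(\sqrt p-\sqrt{p\circ\tau}\big)\Big].
\]
In $L^2$, the first bracket is within $O_P(\ell N^{-1/2})$ of $2\gamma\sqrt p$ and therefore tends to $2s_\pi\sqrt p$. The second tends to $\frac12h^\top s_\pi\sqrt p$. So the mean tends to $\Inf_\pi h$ in probability, which is the second relation.

Now let $C\doteq\rho\Inf_0^{-1}$, $\hat C\doteq\rho\hat\Inf^{-1}$ and
\[
H\doteq\sqrt N(\theta-\theta^\dagger)=\hat CS(V)+\sqrt N(\theta-\theta^\circ)-\hat C\sqrt N(\gamma_2-\av\gamma).
\]
The first term is $CS(V)+o_P(1)$. In the last term, replacing $\hat C$ by $C$ and $\gamma$ by $s_\pi$ causes an error $o_P(1)$. By the central limit theorem, the last term can therefore be coupled, up to $o_P(1)$, with a vector of law $\Nor(0,\frac\rho{1-\rho}C\Inf_\pi C)$ that is independent of $(\xi,V,\theta^\circ)$. The middle term is an independent nondegenerate Gaussian, so these $o_P(1)$ errors cost $o(1)$ in total variation. Given $(\xi,V)$, we may hence take $H$ to be Gaussian with mean $CS(V)$ and covariance
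\[
\rho(\Inf_0^{-1}+\Omega)+\tfrac\rho{1-\rho}C\Inf_\pi C=2C-C\Inf_\pi C\succ0 .
\]
Lemma~\ref{lem:exchange}(i) gives $\sigma_H^{-1}V\approx V$.

Finally, let $(\tilde U_k,\tilde Y_k)$ be the returned episodes and put $\tilde W_k\doteq\tilde Y_k-\Phi(\tilde U_k)\theta$. Then $(\tilde U_k,\tilde Y_k)$ is the closed-loop episode of the true plant under the disturbance $\tilde W_k$. Hence $\Phi(\tilde U_k)=F_\theta(\tilde W_k)$ and $V_k=\tilde W_k+F_\theta(\tilde W_k)(\theta-\theta^\dagger)$. This means that $(\tilde W_k)_k=\sigma_H^{-1}V$, which proves (i).

\emph{Part (ii).} Choose $a$ with $\rho\,a^\top\Inf_\pi a>(1-\rho)a^\top\Inf_0a$. Let $b$ be a smooth compactly supported function minus its mean, and let $p_\lambda\doteq(1+\lambda b)p$. For small $\lambda$, this density satisfies Assumption~\ref{ass:W}.

In open loop given the input, and also in closed loop, $Y$ has density $p_\lambda(y-\Phi(u)\theta')$; in closed loop $u=\pi(y)$. By the argument for~\eqref{eq:dqm} and the smoothness of $\sqrt{1+\lambda b}$, both families satisfy the hypothesis of~\eqref{eq:iidlan} at every $(\theta',\lambda)$ near $(\theta,0)$. Their score variances are continuous in $(\theta',\lambda)$.

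At $(\theta,0)$ and in the direction $(a,1)$, the scores are $a^\top\Phi(U)^\top s(W)+b(W)$ and $a^\top s_\pi(W)+b(W)$. Since $\mean[U]=0$, the variances in Lemma~\ref{lem:converse} are
\[
\nu_P=a^\top\Inf_0a+\|b\|_p^2,\qquad\nu_Q=\rho\,\|a^\top s_\pi+b\|_p^2 .
\]
As $b$ approaches $\frac\rho{1-\rho}a^\top s_\pi$ in $\|\cdot\|_p$, the difference $\nu_Q-\nu_P$ tends to $\frac\rho{1-\rho}a^\top\Inf_\pi a-a^\top\Inf_0a>0$. Fix $b$ with $\nu_Q>\nu_P$. This inequality persists near $(\theta,0)$, and Lemma~\ref{lem:converse} proves (ii).
\end{proof}

\begin{remark}[Cost of unknown dependence]
The critical ratio is now $1/\big(1+\lambda_{\max}(\Inf_0^{-1}\Inf_\pi)\big)$. The additional $1$ arises because, under deterministic feedback, any change of the plant can be imitated by a change of the joint disturbance law. The uncertainties about the two therefore add up.\End
\end{remark}

\section{Examples}\label{sec:examples}
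Both examples are analytical. They use the scalar system $x_{t+1}=2x_t+u_t+W_t$ from~\cite[Section IV-A]{Pan22}. The disturbance has any density as in Assumption~\ref{ass:W} with zero mean, variance $\sigma_w^2$ and finite fourth moment. The record is generated by $u_t=-2x_t+v_t$, where the $v_t$ are bounded, centered and i.i.d.\ with variance $\sigma_v^2>0$.

\subsection{Replay of least-squares residuals}
Fit $(\hat A,\hat B)$ by least squares on the whole record. Drive the fitted model for $N=\lfloor\rho T\rfloor$ steps, $\rho\in(0,1)$, with its own residuals and the input $\tilde u_k=-2\tilde x_k+\tilde v_k$, where $\tilde v$ is a fresh copy of $v$. The implied disturbances are
\[
\tilde W_k=W_k+(\hat A-A)(\tilde x_k-x_k)+(\hat B-B)(\tilde u_k-u_k).
\]
Since $\sqrt T(\hat B-B)=\sigma_v^{-2}T^{-1/2}\sum W_tv_t+o_P(1)$, we obtain
\[
N^{-1/2}\sum_{k<N}\tilde W_k\tilde v_k=N^{-1/2}\sum_{k<N}W_k\tilde v_k+\sqrt{\rho/T}\sum_{t<T}W_tv_t+o_P(1).
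\]
This statistic has the limit law $\Nor(0,(1+\rho)\sigma_w^2\sigma_v^2)$, whereas on the plant its limit law is $\Nor(0,\sigma_w^2\sigma_v^2)$. Plain replay therefore has a non-vanishing error for every $\rho>0$. In contrast, here $M_\pi=M$, so Algorithm~\ref{alg} with small $\eta$ succeeds for every $\rho<1$.

\subsection{Change of feedback}
Let $\sigma_v^2=\sigma_w^2/4$, and consider the LQR feedback $u=-1.618x$ with closed-loop pole $0.382$. In the coordinates $(x,u+2x,1)$ we have $M=\mathrm{diag}(1.25\sigma_w^2,\,0.25\sigma_w^2,\,1)$. Hence
\[
\lambda_{\max}(M^{-1}M_\pi)=\frac1{1-0.382^2}\Big(\frac1{1.25}+\frac{0.382^2}{0.25}\Big)\simeq1.62 .
\]
By~\eqref{eq:rate}, each recorded step is asymptotically worth about $0.62$ steps of the LQR loop, whatever the shape of the density.

\section{Conclusion and outlook}\label{sec:conclusion}
For disturbances of finite variance and finite Fisher information, a long record can stand in for the plant in closed-loop experiments, although neither the disturbances nor their distribution are known. With measured states and i.i.d.\ disturbances, the rank condition of the deterministic lemma becomes an inequality between Gramians. For episodic output feedback with dependent disturbances, it becomes an inequality between information matrices. Both thresholds are sharp in the sense of Theorems~\ref{thm:converse} and~\ref{thm:io}.

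The guarantees are asymptotic for each fixed plant, and they are not conditional on the record. We have not treated finite-sample error bounds, densities with jumps such as the uniform one, or general dependent disturbances observed along a single trajectory.

\end{document}
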